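\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathbf{Tr}}

\begin{document}

\title{A Steady-State Proof of Logarithmic Regret for Online Quadratic Optimization with Asymmetric Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(\ln T)$ regret theorem of Tan and Wong for linear quadratic control with unknown noise statistics. The only step that is not routine is a bound on the feedforward gain that is uniform in the horizon. We obtain it by evaluating the Bellman equation twice at a steady state, once with a constant drift and once without. The argument uses no algebraic Riccati equation, no convergence of the Riccati recursion, and no stability of the optimal closed loop. It gives an explicit constant and shows that the observability hypothesis can be dropped. The output feedback bound follows in a few lines.
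\end{abstract}

\section{Introduction}

An agent that lacks information held by another agent has to learn while it acts. A pursuer may see the moves of an evader without knowing the law from which they are drawn, and a producer may see the demand without knowing its distribution. Tan and Wong \cite{TW} model both situations by a known linear system with quadratic cost, driven by independent noises with a common unknown law. Their policy replaces the noise mean in the optimal controller by the sample mean. Their main theorem \cite[Theorem 3]{TW} states that, under stabilizability and observability, its regret over the horizon $T$ is $O(\ln T)$.

Dynamic programming shows that step $t\geq1$ contributes $\Tr(D_tC_w)/t$ to the regret, where $C_w$ is the noise covariance and $D_t$ is a weighted square of the feedforward gain. The theorem therefore rests on bounding $D_t$ uniformly in $t$ and $T$. The proof in \cite{TW} bounds the Riccati matrices and infers that the adjoint matrix $L_t$, which they determine and which enters $D_t$, is bounded too. However, $L_t$ is a sum of $T+1-t$ terms, each containing a product of time-varying closed-loop matrices. A bound independent of $T$ needs a further argument, which is not given there.

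The usual way to bound such a sum is to show that the products decay exponentially. Zhang, Li and Li \cite[Proposition 2, Corollary 1]{ZLL} give such an estimate for positive definite state weights. For the singular weights allowed in \cite{TW}, this route must also bring in observability. Another way is to compare the finite-horizon recursion with its infinite-horizon limit, as in Yu et al.\ \cite{Yu}. The closest recent work is that of Fiechtner and Blanchet \cite{FB1,FB2}. They derive the same regret formula for the sample mean controller and estimate it by replacing the weights with their limit \cite[Appendix C.2]{FB2}. These approaches also yield decay rates or sharp asymptotics, which we do not recover.

In this paper, we bound $D_t$ without studying the optimal closed loop at all. Under a constant drift, a stabilizable system has a steady state. An input that holds the system there for one step wastes at most the cost of that step, since it leaves the same problem with a shorter horizon. The waste is a squared distance from the optimal input, so the holding input is within a bounded distance of the optimal input. It is also within a bounded distance of the optimal input for zero drift, because the drift-free cost is bounded. The difference between these two optimal inputs is exactly the feedforward term.

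The ingredients are classical. Treating a constant drift as an extra state and completing the square are textbook devices \cite{AM,Bert}. The resulting regret identity is a case of the performance difference lemma \cite{KL}, and it appears in \cite{TW,ZLL,FB1,FB2}. Monotonicity in the horizon and comparison with a stabilizing feedback are the standard way to bound the Riccati matrices \cite{Bert}, and \cite{TW} uses them for zero drift. Comparison with a step spent at a steady state is familiar from economic model predictive control and turnpike theory \cite{Gr,GG}. Our contribution is to combine these into the direct gain bound of Theorem~\ref{thm3}. No cited result is used in the proofs.

Section II proves the state feedback theorem, and Section III deduces its output feedback version. Section IV gives two examples and Section V concludes. The routine verifications are in the appendices.

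\emph{Notation}: A prime denotes transpose, $\Tr$ trace, and $\E$ expectation. Symmetric matrices are compared in the positive semidefinite order. For $M\geq0$ we write $\|x\|_M^2=x'Mx$. Unsubscripted norms are Euclidean or operator norms.

\section{State Feedback Control with Learning}

\subsection{Problem Formulation}

Let $A$ and $B$ be known, and let
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+w(t),\quad x(0)=x_0,
\end{equation}
with $x(t)\in\mathbb{R}^n$ and $u(t)\in\mathbb{R}^m$. The noises $w(t)$ are i.i.d.\ with unknown mean $\mu$ and covariance $C_w$. They have finite support in \cite{TW}, but we need only finite second moments. For $T\geq1$ and weights $Q(t)\geq0$, $R(t)>0$, $P_{T+1}\geq0$, put
\begin{align*}
\ell_t(x,u)&=x'Q(t)x+u'R(t)u,\\
J_T(u)&=\E\Big[\sum_{t=0}^T\ell_t(x(t),u(t))+\|x(T+1)\|^2_{P_{T+1}}\Big].
\end{align*}
Let $\mathcal{F}_t$ be generated by $x_0,w(0),\dots,w(t-1)$. A policy is admissible if each $u(t)$ is square integrable and $\mathcal{F}_t$-measurable. The offline optimum $J_T^*$ is the least cost of an admissible policy when the noise law is known, and the regret is
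\[
Reg_T(u)=J_T(u)-J_T^*.
\]

\subsection{Preparatory Results}

First replace the noise in \eqref{sys} by a constant drift $d\in\mathbb{R}^n$. Let $V_t(x,d)\geq0$ be the least remaining cost of this deterministic problem from state $x$ at time $t$. In particular, $V_{T+1}(x,d)=x'P_{T+1}x$.

\begin{lemma}\label{lem1}
Each $V_t$ is a quadratic form,
\[
V_t(x,d)=x'P_tx+2x'L_td+d'N_td,\qquad P_t\geq0.
\]
For $0\leq t\leq T$, define
\begin{align*}
\Upsilon_t&=R(t)+B'P_{t+1}B>0,\\
K_t&=-\Upsilon_t^{-1}B'P_{t+1}A,\\
G_t&=-\Upsilon_t^{-1}B'(P_{t+1}+L_{t+1}),\qquad D_t=G_t'\Upsilon_tG_t.
\end{align*}
Then, for all $x$, $u$ and $d$,
\begin{align}
&\|u-K_tx-G_td\|^2_{\Upsilon_t}\nonumber\\
&\quad=\ell_t(x,u)+V_{t+1}(Ax+Bu+d,d)-V_t(x,d).\label{bell}
\end{align}
\end{lemma}

\textbf{Proof.} See Appendix~\ref{appA}. \hfill$\Box$

Our $P_t,L_t,\Upsilon_t,D_t$ are the matrices $P_T(t)$, $L_T(t)$, $\Upsilon_T(t)$, $\mathcal{D}_T(t)$ of \cite{TW}. They depend on $T$ but not on the noise law. Summing \eqref{bell} along a trajectory gives both the offline optimum and the regret of every policy.

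\begin{theorem}\label{thm1}
The policy $u^*(t)=K_tx(t)+G_t\mu$ is optimal, with
\begin{equation}\label{opt}
J_T^*=\E V_0(x_0,\mu)+\sum_{t=0}^T\Tr(P_{t+1}C_w).
\end{equation}
Every admissible policy satisfies, along its own trajectory,
\begin{equation}\label{gap}
Reg_T(u)=\sum_{t=0}^T\E\|u(t)-K_tx(t)-G_t\mu\|^2_{\Upsilon_t}.
\end{equation}
\end{theorem}

\textbf{Proof.} See Appendix~\ref{appB}. \hfill$\Box$

\subsection{Learning Based Control Policy and Regret Analysis}

Past noises can be read off from \eqref{sys}. Following \cite{TW}, let $\mathcal{U}_{ad}$ consist of the policies $u(t)=K_tx(t)+G_t\eta(t)$ that use a linear unbiased estimate of $\mu$:
\[
\eta(0)=0,\qquad \eta(t)=\sum_{i=0}^{t-1}c_i(t)w(i)\quad(t\geq1),
\]
with deterministic scalars $c_i(t)$ satisfying $\sum_ic_i(t)=1$. The choice $c_i(t)=1/t$ gives the sample mean $\hat\mu(t)$, with $\hat\mu(0)=0$, and the policy of Tan and Wong,
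\[
\hat u(t)=K_tx(t)+G_t\hat\mu(t).
\]

\begin{theorem}\label{thm2}
The policy $\hat u$ is optimal in $\mathcal{U}_{ad}$, and
\begin{equation}\label{exact}
Reg_T(\hat u)=\mu'D_0\mu+\sum_{t=1}^T\frac1t\Tr(D_tC_w).
\end{equation}
\end{theorem}

\textbf{Proof.} See Appendix~\ref{appC}. \hfill$\Box$

The growth of \eqref{exact} is estimated under two hypotheses.

\emph{H1) $Q(t)=Q\geq0$, $R(t)=R>0$ and $P_{T+1}=0$.}

\emph{H2) $(A,B)$ is stabilizable.}

These are the hypotheses of \cite{TW} with the observability of $(A,Q^{1/2})$ removed. Write $\ell$ for the common stage cost. Fix any $K_s$ such that $F=A+BK_s$ has spectral radius less than one. Then $I-F$ is invertible, and the cost of using $K_s$ forever without drift is the finite quadratic form
\[
x'Sx=\sum_{j=0}^\infty\ell(F^jx,K_sF^jx).
\]

\begin{lemma}\label{lem2}
Under H1)--H2), for $0\leq t\leq T$ and all $x,d$,
\[
V_{t+1}(x,d)\leq V_t(x,d),\qquad V_{t+1}(x,0)\leq x'Sx.
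\]
\end{lemma}

\textbf{Proof.} See Appendix~\ref{appD}. \hfill$\Box$

We can now prove the main theorem. Its constant is the matrix
\[
\Gamma=4(I-F')^{-1}S(I-F)^{-1},
\]
which does not depend on $t$, $T$, $x_0$ or the noise law.

\begin{theorem}\label{thm3}
Under H1)--H2), $D_t\leq\Gamma$ for $0\leq t\leq T$, and
\begin{equation}\label{main}
Reg_T(\hat u)\leq\mu'\Gamma\mu+(1+\ln T)\,\Tr(\Gamma C_w).
\end{equation}
In particular, $Reg_T(\hat u)=O(\ln T)$.
\end{theorem}

\textbf{Proof.} Fix $t$ and $d$, and put $z=(I-F)^{-1}d$. The input $K_sz$ holds the state at $z$ under the drift $d$, since $Fz+d=z$. Without drift it moves the state to $Fz$. Let $r=K_sz-K_tz$. Apply \eqref{bell} with state $z$ and input $K_sz$, first with drift $d$ and then with drift $0$. By Lemma~\ref{lem2} and $V_t\geq0$,
\begin{align*}
\|r-G_td\|^2_{\Upsilon_t}&=\ell(z,K_sz)+V_{t+1}(z,d)-V_t(z,d)\\
&\leq\ell(z,K_sz)\leq z'Sz,\\[1mm]
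\|r\|^2_{\Upsilon_t}&=\ell(z,K_sz)+V_{t+1}(Fz,0)-V_t(z,0)\\
&\leq\ell(z,K_sz)+(Fz)'S(Fz)=z'Sz.
\end{align*}
The triangle inequality gives
\[
d'D_td=\|G_td\|^2_{\Upsilon_t}\leq4z'Sz=d'\Gamma d.
\]
Thus $D_t\leq\Gamma$. Substituting this in \eqref{exact} and using $\sum_{t=1}^T1/t\leq1+\ln T$ proves \eqref{main}. \hfill$\Box$

\begin{remark}
Theorem~\ref{thm3} contains \cite[Theorem 3]{TW}, with the same policy and the same offline benchmark. The gain $K_s$ appears only in the analysis. The proof makes no estimate of $L_t$, and it applies even when the optimal feedback leaves an unobservable mode unstable.
\end{remark}

\section{Output Feedback Control with Learning}

\subsection{Problem Formulation}

Suppose now that the controller sees only $y(t)=Cx(t)+v(t)$, where $C$ is invertible. The $v(t)$ are i.i.d.\ with mean zero and $\|v(t)\|\leq v_b$. The initial state is square integrable, and $x_0$ and the sequences $w$ and $v$ are mutually independent. As in \cite{TW}, estimate the state by
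\[
\hat x(t)=C^{-1}y(t)=x(t)+e(t),\qquad e(t)=C^{-1}v(t),
\]
and take $u_a(t)=K_t\hat x(t)+G_t\mu$ as the offline benchmark. The quasi-regret of a policy $u$ is $J_T(u)-J_T(u_a)$.

Enlarge $\mathcal{F}_t$ by $v(0),\dots,v(t)$. Since $w(t)$ is still independent of $\mathcal{F}_t$, the proof of Theorem~\ref{thm1} is unchanged, and $J_T^*$ remains the optimum with full state information.

\subsection{Learning Based Control Policy and Regret Analysis}

\begin{theorem}\label{thm4}
Let $\eta(t)$ be square integrable, $\mathcal{F}_t$-measurable and independent of $v(t)$. Then $u(t)=K_t\hat x(t)+G_t\eta(t)$ satisfies
\begin{equation}\label{quasi}
J_T(u)-J_T(u_a)=\sum_{t=0}^T\E\|\eta(t)-\mu\|^2_{D_t}.
\end{equation}
For $\eta=\hat\mu$, the quasi-regret equals \eqref{exact}, and under H1)--H2) it obeys the bound \eqref{main}.
\end{theorem}

\textbf{Proof.} See Appendix~\ref{appE}. \hfill$\Box$

The last statement is the quasi-regret bound of \cite[Theorem 5]{TW}. To compute $\hat\mu(t)$, that paper rounds the residual
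\begin{align*}
\hat w(i)&=\hat x(i+1)-A\hat x(i)-Bu(i)\\
&=w(i)+e(i+1)-Ae(i)
\end{align*}
to the nearest point of the known finite support of $w(i)$. Rounding is exact if the support points are more than $2(1+\|A\|)\|C^{-1}\|v_b$ apart. The separation hypothesis in \cite{TW} is printed with $1/\|C\|$, but the estimate of $\hat w(i)-w(i)$ calls for $\|C^{-1}\|$.

\begin{remark}
No separation is needed if the residuals are averaged with a delay. Put $\eta(0)=\eta(1)=0$ and $\eta(t)=\frac1{t-1}\sum_{i=0}^{t-2}\hat w(i)$ for $t\geq2$. This is independent of $v(t)$. Also, $\eta(t)-\mu$ is the sum of the averages of $w(i)-\mu$, of $e(i+1)$ and of $-Ae(i)$, each an average of $t-1$ centered i.i.d.\ terms. Hence $\E\|\eta(t)-\mu\|^2=O(1/t)$. Under H1)--H2), \eqref{quasi} and $D_t\leq\Gamma$ again give $O(\ln T)$.
\end{remark}

\section{Illustrative Examples}

The first example evaluates the constant, and the second shows that the order $\ln T$ is attained. Both use H1).

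\begin{example}
In the pursuit model of \cite[Example 1]{TW}, $A=B=Q=R=I$ and the evader takes steps of length one, so $\|\mu\|^2+\Tr C_w=1$. The choice $K_s=-I$ gives $F=0$, $S=2I$ and $\Gamma=8I$. Therefore
\[
Reg_T(\hat u)\leq8+8\,\Tr(C_w)\ln T
\]
for every evading distribution. The distribution used in \cite{TW} has $\Tr C_w=0.74$. At $T=200$ the bound is about $39.4$, while the regret reported there is about $12.0$.
\end{example}

\begin{example}
Take the scalar system with $A=0$ and $B=Q=R=1$. Then $P_t=1$ and $L_t=0$ for $t\leq T$, so $D_t=1/2$ for $t<T$ and $D_T=0$. By \eqref{exact},
\[
Reg_T(\hat u)=\frac{\mu^2}{2}+\frac{C_w}{2}\sum_{t=1}^{T-1}\frac1t,
\]
which has exact order $\ln T$ when $C_w>0$.
\end{example}

\section{Conclusions}

The regret theorem of Tan and Wong follows from the single identity \eqref{bell}. Summed along the random trajectory, it gives the exact regret. Evaluated twice at a steady state, it bounds the weights in that formula. Stabilizability is the only structural property required.

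The bound on the weights uses time-invariant costs and a zero terminal weight, through monotonicity in the horizon. It would be useful to find an equally direct argument for time-varying costs.

\appendices

\section{Proof of Lemma~\ref{lem1}}\label{appA}

We use backward induction, starting from $L_{T+1}=N_{T+1}=0$. Suppose $V_{t+1}$ has the stated form. Then $P_{t+1}\geq0$ because $V_{t+1}(\cdot,0)\geq0$, and so $\Upsilon_t>0$. The terms of $\ell_t(x,u)+V_{t+1}(Ax+Bu+d,d)$ that involve $u$ are
\[
u'\Upsilon_tu-2u'\Upsilon_t(K_tx+G_td).
\]
Hence the whole expression is $\|u-K_tx-G_td\|^2_{\Upsilon_t}$ plus
\[
x'Q(t)x+V_{t+1}(Ax+d,d)-\|K_tx+G_td\|^2_{\Upsilon_t}.
\]
This quadratic form in $(x,d)$ is therefore the minimum over $u$, which is $V_t(x,d)$ by the principle of optimality. This proves \eqref{bell} and completes the induction. \hfill$\Box$

For computation, and for comparison with \cite{TW}, the coefficients of the last form are
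\begin{align*}
P_t&=Q(t)+A'P_{t+1}A-K_t'\Upsilon_tK_t,\\
L_t&=(A+BK_t)'(P_{t+1}+L_{t+1}),\\
N_t&=N_{t+1}+P_{t+1}+L_{t+1}+L_{t+1}'-D_t.
\end{align*}

\section{Proof of Theorem~\ref{thm1}}\label{appB}

The vector $w(t)-\mu$ is centered and independent of $\mathcal{F}_t$, and $V_{t+1}(\cdot,\mu)$ is quadratic. Hence
\begin{align*}
\E V_{t+1}(x(t+1),\mu)={}&\E V_{t+1}(Ax(t)+Bu(t)+\mu,\mu)\\
&+\Tr(P_{t+1}C_w).
\end{align*}
Take expectations in \eqref{bell} at $(x(t),u(t),\mu)$ and sum over $t$. The values of $V$ telescope, and $V_{T+1}$ is the terminal cost. So $J_T(u)$ is the sum of the right sides of \eqref{opt} and \eqref{gap}. The first does not depend on $u$. The second is nonnegative and vanishes for the admissible policy $u^*$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm2}}\label{appC}

For $u\in\mathcal{U}_{ad}$, term $t$ of \eqref{gap} is $\E\|\eta(t)-\mu\|^2_{D_t}$. For $t=0$ this is $\mu'D_0\mu$. For $t\geq1$ we have $\eta(t)-\mu=\sum_ic_i(t)(w(i)-\mu)$, so by independence the term equals $\Tr(D_tC_w)\sum_ic_i(t)^2$. The trace is nonnegative. By the Cauchy--Schwarz inequality, $\sum_ic_i(t)^2\geq1/t$, with equality for $c_i(t)=1/t$. \hfill$\Box$

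\section{Proof of Lemma~\ref{lem2}}\label{appD}

By H1), $V_t(x,d)$ and $V_{t+1}(x,d)$ are the least costs of $T-t+1$ and $T-t$ stages of the same problem, started at $x$, with no terminal cost. Deleting the last stage of a trajectory cannot increase its cost, since $\ell\geq0$. This gives the first inequality. For $d=0$, the cost of the feedback $K_s$ is a partial sum of the nonnegative series $x'Sx$, which gives the second. \hfill$\Box$

\section{Proof of Theorem~\ref{thm4}}\label{appE}

For the stated policy, term $t$ of \eqref{gap} is
\begin{align*}
&\E\|K_te(t)+G_t(\eta(t)-\mu)\|^2_{\Upsilon_t}\\
&\qquad=\E\|K_te(t)\|^2_{\Upsilon_t}+\E\|\eta(t)-\mu\|^2_{D_t},
\end{align*}
because $e(t)$ is centered and independent of $\eta(t)$. The policy $u_a$ is the case $\eta=\mu$, and subtracting gives \eqref{quasi}. The sample mean $\hat\mu(t)$ is a function of $w$ alone, so it is independent of $v(t)$. For it, Appendix~\ref{appC} evaluates \eqref{quasi} as \eqref{exact}, and Theorem~\ref{thm3} applies. \hfill$\Box$

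\end{document}
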